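# Minimax Regret of Nonstochastic Bandits with Randomly Delayed Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-armed bandit problem in which the rewards are arbitrary, each reward arrives after an independent random delay, and the learner sees only the total that arrives in each round. For adversarial delays of at most $\bar d$ rounds, the minimax regret is known to be $\tilde\Theta(\sqrt{\bar dKT})$. For random delays, we show that it is governed by a bandwidth $B$ computed from the characteristic function of the delay. For every delay law with positive mass at zero and every sufficiently long horizon, the minimax regret is $\sqrt{KT/B}$, up to a logarithmic factor that does not depend on $T$. For two arms, the characterization extends to all delay laws. Geometric and uniform delays with mean $\bar d$ give the rate $\bar d^{1/3}\sqrt{KT}$.

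## I. Introduction

In a bandit problem, a learner repeatedly chooses an action and learns from the reward it produces. In many applications, that reward arrives late and is mixed with others. An advertiser sees daily sales without knowing which advertisement caused them, and a platform may report only totals in order to protect its users. The learner must then work out which of its earlier actions deserve the credit.

Delay alone is well understood. If each reward is labelled with its action, a fixed delay $\bar d$ leads to regret $\tilde\Theta(\sqrt{(K+\bar d)T})$ for arbitrary rewards [1]. For stochastic rewards, random delays add only a term of the order of their median [2].

Two models describe unlabelled, aggregated feedback. Pike-Burke et al. [3] take both rewards and delays to be i.i.d. and show that the delay has an additive cost. Cesa-Bianchi et al. [4] let an adversary choose the rewards and also distribute each of them over the following $\bar d$ rounds. The cost is then multiplicative, and the minimax regret is $\tilde\Theta(\sqrt{\bar dKT})$. Later work treats unknown and adaptively chosen delays [5], [6].

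Between these models lies the case in which rewards change arbitrarily but response times follow a stable law. The algorithm of [3] needs stationary rewards, and the lower bound of [4] needs control over the delays. Even for uniform delays, these results allow any rate between $\sqrt{KT}$ and $\sqrt{\bar dKT}$.

**Table I.** Regret with delayed feedback over long horizons. The bandwidth $B$ is defined in (2).

| Reference | Aggregated | Rewards | Delays | Regret |
|---|---|---|---|---|
| [1] | no | arbitrary | equal to $\bar d$ | $\tilde\Theta(\sqrt{(K+\bar d)T})$ |
| [3] | yes | i.i.d. | i.i.d., mean $\bar d$ | $\tilde O(\sqrt{KT}+K\bar d)$ |
| [4] | yes | arbitrary | adversarial, at most $\bar d$ | $\tilde\Theta(\sqrt{\bar dKT})$ |
| **This work** | yes | arbitrary | geometric or uniform, mean $\bar d$ | $\tilde\Theta(\bar d^{1/3}\sqrt{KT})$ |
| **This work** | yes | arbitrary | any law with mass at zero | $\tilde\Theta(\sqrt{KT/B})$ |

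We close this gap for each delay law separately; see Table I. As in statistical deconvolution [7], a smoother law makes the problem harder. No moment condition is needed. To our knowledge, both the upper and the lower bounds are new.

Several of our tools come from earlier work. The algorithm uses Tsallis regularization [8], comparisons between two sampled arms [9], interleaved copies of a learner [10], and the anti-jamming technique of frequency hopping [11]. Spectral methods have also been used to design switchback experiments [12]. We bound the error caused by infrequent updates by the squared signal and absorb it into a negative term, a device familiar from asynchronous optimization [13], [14]. Here the negative term is supplied by small bets on recent observations. The lower bound hides the best arm behind a Gaussian process shared by all arms, as in [15]. Its main new ingredient is an identity that accounts for the information lost when rewards exchange arrival times.

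Section II gives the model, the algorithm, and the results. Section III contains the proofs, and Section IV lists the questions that remain.

## II. Problem Setup, Algorithm, & Main Results

We define the game and the bandwidth first, then describe the learner, and finally state the guarantees.

**◇ Problem Setup:** There are $K\ge2$ arms and $T\ge2$ rounds. In round $t$, the learner plays $A_t\in[K]$ and earns $r_t(A_t)\in[0,1]$. A delay $D_t$ is drawn from a probability mass function $p$ on $\{0,1,\dots\}$. At the end of the round, the learner observes only

$$X_t=\sum_{s\le t}r_s(A_s)\,\mathbb 1\{s+D_s=t\}.\tag{1}$$

The regret is $\max_a\mathbb E\sum_t(r_t(a)-r_t(A_t))$. We write $\mathcal R_T$ for its minimax value over learners and reward tables, with $p$ and $K$ fixed.

For a sequence $v$, let $\hat v(\omega)=\sum_kv_ke^{-\mathrm i\omega k}$. For $E\subseteq[-\pi,\pi]$, let $|E|$ be its Lebesgue measure divided by $2\pi$. The **bandwidth** of $p$ is

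$$B=\max\big\{\lambda\in[0,1]:\ \big|\{\omega:|\hat p(\omega)|^2\ge\lambda\}\big|\ge\lambda\big\}.\tag{2}$$

Thus, at least a fraction $B$ of all frequencies keep at least a fraction $B$ of their power. The maximum exists by left continuity, and it is positive because $\hat p$ is continuous with $\hat p(0)=1$. Put $\Omega=\{|\hat p|^2\ge B\}$.

We also write $F(k)=\mathbb P(D<k)$ and $\bar F=1-F$. The *latency* is $d_0=\min\{k:p(k)>0\}$, and $\alpha=p(d_0)$. Let $d$ and $n$ be the smallest integers greater than $d_0$ that satisfy, respectively,

$$\bar F(d)\le\sqrt B,\qquad\sum_{k=1}^n\bar F(d_0+k)^2\le\alpha^2n.\tag{3}$$

Both exist because $\bar F(k)\to0$. Throughout, $c$ and $C$ are positive universal constants whose values may change.

**◇ Algorithm:** The learner has two layers.

1. **Outer learner.** Time is divided into epochs of length $n$. In each epoch, two arms are sampled and compared in a *duel*. The duel returns an estimate $Z$ of the difference between their total rewards, no later than the end of the next epoch. Updates use
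$$\mathcal D(x,q)=\sum_i(\sqrt{x_i}-\sqrt{q_i})^2/\sqrt{q_i},$$
the Bregman divergence of $-2\sum_i\sqrt{x_i}$.

> **Algorithm 1 (Outer learner).** Input: $n,\eta,H$.
>
> 1. Set $\gamma=4\eta^2H^2$, and let $\mathcal P$ be the set of distributions on $[K]$ whose entries are all at least $\gamma$. Initialize three copies of the uniform distribution.
> 2. In epoch $e$, let $q$ be copy number $e\bmod3$. Draw $a,b\sim q$ independently and run a duel between them.
> 3. When $Z$ is available, clip it to $\bar Z\in[-H,H]$ and replace this copy by
> $$q^+=\arg\max_{x\in\mathcal P}\ \{\eta\bar Zx_a/q_a-\mathcal D(x,q)\}.$$

2. **Duel.** Number the rounds of the epoch $1,\dots,n$, so that earlier rounds have nonpositive indices. In round $s$, the learner draws a sign $z_s$ and plays $a$ if $z_s=1$ and $b$ otherwise. In Algorithm 2 and in the proof of Theorem 1, we remove the latency from the notation: $p$, $D_t$, and $X_t$ stand for $p(\cdot+d_0)$, $D_t-d_0$, and $X_{t+d_0}$, and $\bar F$ is shifted accordingly. Then (1) still holds, $|\hat p|$ is unchanged, $p(0)=\alpha$, and $X_t$ becomes known after round $t+d_0$.

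> **Algorithm 2 (Duel).** Set $\Lambda=5\log T$ and choose one of two modes by a fair coin.
>
> *Measure.* Draw $\omega$ uniformly from $\Omega$ and $\vartheta$ uniformly from $[0,2\pi]$. Define
> $$\phi_s=\cos(\omega s+\vartheta),\qquad w_t=\operatorname{Re}\frac{e^{-\mathrm i(\omega t+\vartheta)}}{\hat p(\omega)},\qquad\varepsilon_s=\sum_{k>n-s}p(k)w_{s+k}.$$
> Draw independent signs $z_s$ with means $\phi_s/2$, and put $y_s=z_s/(1+z_s\phi_s/2)$. Return $Z=16U$, where
> $$U=\sum_{t=1}^nw_tX_t+\frac1{2\alpha}\sum_{s=1}^n\varepsilon_s\phi_sy_sX_s.$$
>
> *Bet.* Draw $j$ uniformly from $[n]$. Use independent fair signs in rounds $s\le j+d_0$. In the remaining rounds, use signs with mean $\kappa z_j\min\{X_j,\Lambda\}$, where $\kappa=64n\eta/(\alpha\sqrt{q_a})$. Return $Z=0$.

The first mode moves the comparison to a random frequency that survives the delay. The second sum in $U$ corrects for rewards that arrive after the epoch. The second mode earns extra reward when one arm is consistently better, which is when long epochs would otherwise be costly.

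**◇ Assumptions & Main Results:**

**Assumption 1 (Oblivious Rewards).** *The table $(r_t(a))$ is fixed before the game.*

**Assumption 2 (Independent Delays).** *The delays are i.i.d. with a law $p$ known to the learner, and they are independent of the learner's randomization.*

**Theorem 1.** *Under Assumptions 1–2, for every $p$,*

$$\mathcal R_T\le C\sqrt{KT\Big(\frac1B+d_0\Big)}+CK\Big(\frac{n\log T}{\alpha}\Big)^2.$$

*Whenever the right side is below $T$, Algorithms 1–2 achieve this bound with $\eta=((1/B+d_0)T)^{-1/2}$ and $H=64n\Lambda/\alpha$.*

**Theorem 2.** *Under Assumptions 1–2, for every $p$ and every $T\ge2d$,*

$$\mathcal R_T\ge c\min\bigg\{T,\ \frac{\sqrt{KT/B}}{\log(8Kd)}\bigg\}+c\sqrt{d_0T}.$$

*This holds even if all rewards are binary.*

If $p(0)>0$, or more generally if $d_0\le1/B$, the two theorems give

$$\frac{c}{\log(8Kd)}\sqrt{\frac KB}\ \le\ \liminf_{T\to\infty}\frac{\mathcal R_T}{\sqrt T}\ \le\ \limsup_{T\to\infty}\frac{\mathcal R_T}{\sqrt T}\ \le\ C\sqrt{\frac KB}.$$

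For $K=2$, the same holds for every law, with $1/B+d_0$ in place of $K/B$.

The additive term in Theorem 1 can be large. It can be made small when the delay is a sum of a few simple stages.

**Assumption 3 (Monotone Stages).** *The delay is a sum of $Q$ independent variables, each with a nonincreasing mass function on $\{0,1,\dots\}$.*

**Theorem 3.** *Under Assumptions 1–3, there is a constant $C_Q$, depending only on $Q$, such that*

$$\mathcal R_T\le C_Q\Big(\sqrt{KT/B}+(K/B)\log^2T\Big).$$

Since $\mathcal R_T\le T$ and $\min\{T,x\}\le\sqrt{Tx}$, Theorems 2 and 3 match up to logarithms at every horizon $T\ge2d$.

**Remark 1 (Examples).** The geometric law with mean $m\ge1$ has
$$|\hat p(\omega)|^{-2}=1+4m(m+1)\sin^2(\omega/2).$$
A sum of $Q$ such delays, for fixed $Q$, therefore has $1/B\asymp m^{2Q/(2Q+1)}$ and regret $\tilde\Theta(m^{Q/(2Q+1)}\sqrt{KT})$. The uniform law on $\{0,\dots,m-1\}$ has $|\hat p(\omega)|=|\sin(m\omega/2)/(m\sin(\omega/2))|$, which gives $1/B\asymp m^{2/3}$. By (4) below, a law with an atom of constant mass has $B\asymp1$, however heavy its tail.

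**Remark 2 (Hardest laws).** A sum of $\lceil\log_2m\rceil$ such uniform delays has $|\hat p(\omega)|\le1/m$ for $|\omega|\ge2\pi/m$, so $B\le2/m$. By Theorem 2, the $\sqrt{\bar dKT}$ lower bound of [4] therefore holds, up to logarithms, even for i.i.d. delays from a known law.

**Remark 3 (The remaining gap).** If $K$ is large and $d_0\gg1/B$, Theorems 1 and 2 do not match. For a deterministic delay, for example, the bound of [1] is better than Theorem 1.

## III. Regret Analysis

We begin with facts used in all three proofs. Definition (2) gives the first two inequalities below, and Parseval's identity then gives the third:

$$|\Omega|\ge B,\qquad\big|\{|\hat p|^2>B\}\big|\le B,\qquad\alpha^2\le\|p\|_2^2\le2B.\tag{4}$$

Let $N_t=\#\{s:s+D_s=t\}$. This is a sum of independent indicators with total mean at most one. Hence

$$0\le X_t\le N_t,\qquad\mathbb EN_t^2\le2,\qquad\mathbb Ee^{N_t}\le e^{e-1}<6.\tag{5}$$

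Let $M$ be a sum of martingale differences bounded by $\beta$, whose conditional variances add up to at most $\beta^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\mathbb Ee^{|M|/\beta}\le2e<6.\tag{6}$$

Finally, $\mathbb Ee^Y\le6$ implies $\mathbb E(Y-\lambda)_+\le6e^{-\lambda}$.

### A. The upper bound

Fix an epoch. Let $\mathcal G$ be generated by everything drawn before it, including the delays of rewards still in transit. Define

$$G(i)=\sum_{s=1}^nr_s(i),\quad\delta_s=r_s(a)-r_s(b),\quad\Delta=\sum_{s=1}^n\delta_s,\quad W=\frac12\sum_{s=1}^nz_s\delta_s.$$

The learner earns $\frac12(G(a)+G(b))+W$ in this epoch. To define the last estimates, we extend the game past $T$ with zero rewards.

**Lemma 1.** *Let $\eta\ge1/T$, $H\ge1$, and $K\gamma\le1$. Suppose that every duel satisfies $\mathbb E[Z\mid\mathcal G,a,b]=\Delta$ and $\mathbb E(|Z|-H)_+\le6T^{-3}$. Then, for any epoch length $n$, the regret of Algorithm 1 is at most*

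$$\frac{6\sqrt K}\eta+K\gamma T+n+6+\sum_{\text{complete epochs}}\mathbb E\Big[\frac{2\eta Z^2}{\sqrt{q_a}}-W\Big].$$

*Proof.* Put $y=\eta\bar Z/q_a$. For $x\in\mathcal P$, the optimality of $q^+$ gives

$$y(x_a-q_a)\le\mathcal D(x,q)-\mathcal D(x,q^+)+y(q_a^+-q_a)-\mathcal D(q^+,q).$$

Because $q_a\ge\gamma$, we have $|y|\le1/(2\sqrt{q_a})$. With $v=\sqrt{q_a^+}-\sqrt{q_a}$, the last two terms are therefore at most

$$2yv\sqrt{q_a}-\frac{v^2}{2\sqrt{q_a}}\le2y^2q_a^{3/2}\le\frac{2\eta^2Z^2}{\sqrt{q_a}}.$$

The divergence from $x$ to the uniform distribution is at most $2\sqrt K$. Telescoping within each of the three copies yields

$$\sum\Big(\frac{x_a}{q_a}-1\Big)\bar Z\le\frac{6\sqrt K}\eta+\sum\frac{2\eta Z^2}{\sqrt{q_a}}.$$

Since $|x_a/q_a-1|\le1/\gamma\le T^2$, replacing $\bar Z$ by $Z$ changes the expectation of the left side by at most $6$. Moreover, $\mathbb E[(x_a/q_a-1)Z\mid\mathcal G]=\langle x-q,G\rangle$, and the expected reward of the epoch is $\mathbb E[\langle q,G\rangle+W]$.

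Let $x$ put mass $\gamma$ on every arm other than the best one. This comparator loses at most $K\gamma T$, and an incomplete epoch costs at most $n$. ∎

**Proof of Theorem 1.** Put $V=1/B+d_0\ge1$. We may assume $V\le T$ and $K\gamma\le1$, since otherwise the claimed bound exceeds $T$. Then $\eta\ge1/T$ and $n\le H\le T$. Also, $\kappa\Lambda=\eta H/\sqrt{q_a}\le1/2$, so the bets are well defined.

*Step 1: Decomposing the measurement.* Consider the measuring mode. By construction and (3),

$$\sum_{k\ge0}p(k)w_{s+k}=\phi_s,\quad|w_t|\le\frac1{\sqrt B},\quad|\varepsilon_s|\le\frac{\bar F(n-s+1)}{\sqrt B},\quad\sum_{k=1}^n\bar F(k)^2\le\alpha^2n\le2Bn.\tag{7}$$

Let $\mu_s=(r_s(a)+r_s(b))/2$ for $s\in[n]$, and $\mu_s=0$ otherwise. The reward of round $s$ is $\mu_s+z_s\delta_s/2$. Given $\omega$, $\vartheta$, and the past, we have $\mathbb Ey_s=0$, $\mathbb Ey_sz_s=1$, and $|y_s|\le2$. The conditional mean of $y_sX_s$ is thus $\alpha\delta_s/2$.

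Let $Y_t$ be the part of $X_t$ that comes from earlier epochs. Using $\phi_s^2=(1+\cos(2\omega s+2\vartheta))/2$, we obtain $U=\Delta/8+U_1+\dots+U_5$, where all sums run over $[n]$ and

$$\begin{aligned}
U_1&=\tfrac18\textstyle\sum_s\delta_s\cos(2\omega s+2\vartheta),\\
U_2&=\textstyle\sum_s\mu_s(\phi_s-\varepsilon_s)=\sum_tw_t(p*\mu)_t,\\
U_3&=\textstyle\sum_s\big[r_s(A_s)w_{s+D_s}\mathbb 1\{s+D_s\le n\}-(\mu_s+\phi_s\delta_s/4)(\phi_s-\varepsilon_s)\big],\\
U_4&=\tfrac1{2\alpha}\textstyle\sum_s\varepsilon_s\phi_s(y_sX_s-\alpha\delta_s/2),\\
U_5&=\textstyle\sum_tw_tY_t.
\end{aligned}$$

Given $\mathcal G,a,b$, the terms $U_1,U_2,U_5$ have mean zero over $\vartheta$, while $U_3$ and $U_4$ are sums of martingale differences. The measuring mode has probability $1/2$, so $\mathbb E[Z\mid\mathcal G,a,b]=\Delta$.

*Step 2: Bounding the five terms.* For any sequence $v$ that does not depend on $\omega$, Parseval's identity and $|\Omega|\ge B$ give

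$$\mathbb E_\omega|\hat v(\omega)|^2\le\|v\|_2^2/B,\qquad\mathbb E_\omega|\hat v(2\omega)|^2\le\|v\|_2^2/B.\tag{8}$$

Condition on $\mathcal G,a,b$. The second moment of $U_1$ is at most $n/B$ by (8). The same bound holds for $U_3$ by (7).

For $U_2$, let $v$ be the part of $p*\mu$ after round $n$. Then $0\le v_{n+k}\le\bar F(k)-\bar F(k+n)$, so

$$\|v\|_2^2\le\sum_{k\ge1}\big(\bar F(k)^2-\bar F(k+n)^2\big)\le2Bn.$$

Since $|U_2|\le|\hat\mu(\omega)|+|\hat v(\omega)|/\sqrt B$, its second moment is at most $6n/B$.

The second moment of $U_4$ is at most

$$\Xi_4=\frac1{\alpha^2B}\sum_{s=1}^n\bar F(n-s+1)^2\,\mathbb E[N_s^2\mid\mathcal G],$$

and $\mathbb E\Xi_4\le2n/B$ by (5) and (7).

The second moment of $U_5$ is $\Xi_5=\mathbb E[U_5^2\mid\mathcal G]$, which does not depend on $a,b$. For $t\in[n]$, set $\bar Y_t=\sum_{s\le0}r_s(A_s)p(t-s)\le\bar F(t)$. By (7) and (8), $\mathbb E\langle w,\bar Y\rangle^2\le2n/B$. The vector $w$ is independent of $\mathcal G$. For fixed $w$, the quantity $\langle w,Y-\bar Y\rangle$ is a sum of martingale differences over the earlier rounds, with second moment at most $\sum_{s\le0}\sum_{t=1}^np(t-s)w_t^2\le n/B$. Hence $\mathbb E\Xi_5\le6n/B$.

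Accounting for the factor $16$ and the choice of mode, we conclude that

$$\mathbb E[Z^2\mid\mathcal G,a,b]\le2\Delta^2+\Xi,\qquad\Xi\text{ is }\mathcal G\text{-measurable},\qquad\mathbb E\Xi\le Cn/B.\tag{9}$$

By (7) and Cauchy–Schwarz, $\sum_s|\varepsilon_s|\le\alpha n/\sqrt B$. Together with (4), this gives

$$|Z|\le\frac{32n}{\sqrt B}\max_{t\in[n]}N_t\le\frac H\Lambda\max_{t\in[n]}N_t.$$

Thus $\mathbb E(|Z|-H)_+\le6nHe^{-\Lambda}\le6T^{-3}$, and Lemma 1 applies.

*Step 3: Cancelling $\Delta^2$.* In the betting mode, $\mathbb E[z_jX_j\mid\mathcal G,a,b,j]=\alpha\delta_j/2$. Replacing $\min\{X_j,\Lambda\}$ by $X_j$ in the formula for $\mathbb EW$ changes it by at most $6nT^{-5}$. In the measuring mode, $W$ has mean zero. Therefore

$$\mathbb EW\ge\mathbb E\Big[\frac{\kappa\alpha}{8n}\sum_{j,s\in[n]:\,s>j+d_0}\delta_j\delta_s\Big]-\frac{6n}{T^5}\ge\mathbb E\Big[\frac{4\eta}{\sqrt{q_a}}\big(\Delta^2-(2d_0+1)n\big)\Big]-\frac{6n}{T^5}.\tag{10}$$

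The second inequality holds because at most $(2d_0+1)n$ ordered pairs satisfy $|s-j|\le d_0$.

When we insert (9) and (10) into Lemma 1, the terms in $\Delta^2$ cancel. Since $\mathbb E[q_a^{-1/2}\mid\mathcal G]=\sum_i\sqrt{q_i}\le\sqrt K$, the regret is at most

$$\frac{6\sqrt K}\eta+C\eta\sqrt K\,VT+\frac{4KH^2}V+n+C.$$

Substituting $\eta$ and $H$ completes the proof. ∎

### B. The lower bound

We return to the unshifted notation and put $L=\log(8Kd)$. If $B\le1/4$, then $F(d)\ge1/2$, and so $\|p\|_2^2\ge1/(4d)$. By (4), we have in all cases

$$1/B\le8d.\tag{11}$$

The first lemma gives a causal filter of small energy that reproduces the frequencies surviving the delay.

**Lemma 2.** *There is a real sequence $g$ on $\{0,1,\dots\}$ such that*

$$\|g\|_1\le2d,\qquad\|g\|_2^2\le BL,\qquad|1-\hat g|\le1,\qquad|1-\hat g|\,|\hat p|\le3\sqrt B.$$

*Proof.* We use the classical construction of an outer function. Let $p^*$ be the restriction of $p$ to $[0,d)$, so that $|\hat p-\hat p^*|\le\sqrt B$. Define

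$$f=\max\big\{0,\ \log\big(|\hat p^*|/(2\sqrt B)\big)\big\}.$$

This function is even, is at most $\frac12\log(1/B)$, and is Lipschitz with constant $d/(2\sqrt B)$. It vanishes outside $\{|\hat p|^2>B\}$, which has measure at most $B$. Its Fourier coefficients $f_k$ are therefore real, with $f_0\le BL/2$ by (11), and $\|f'\|_{L^2}\le d/2$.

Let $\Phi(\omega)=f_0+2\sum_{k\ge1}f_ke^{-\mathrm ik\omega}$. The series converges absolutely, $\operatorname{Re}\Phi=f$, and $\|\Phi'\|_{L^2}\le d/\sqrt2$. Hence $e^{-\Phi}=\hat o$ for a real sequence $o$ on $\{0,1,\dots\}$, with $o_0=e^{-f_0}$ and $|\hat o|=e^{-f}\le1$. Also $|\hat o'|\le|\Phi'|$, so Cauchy–Schwarz gives

$$\sum_{k\ge1}|o_k|\le\frac\pi{\sqrt6}\|\hat o'\|_{L^2}\le d.$$

Define $g$ by $\hat g=1-\hat o$. Then $\|g\|_1\le1+d$, and $\|g\|_2^2=1-2o_0+\|o\|_2^2\le2f_0\le BL$. Finally, $|\hat o||\hat p|\le e^{-f}|\hat p^*|+\sqrt B\le3\sqrt B$. ∎

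The second lemma concerns the channel without feedback. For $u\in(0,1)^T$, let $R_s\sim\mathrm{Bernoulli}(u_s)$ and $D_s\sim p$ be independent. Put $\tau_s=s+D_s$ and $X_t=\sum_sR_s\mathbb 1\{\tau_s=t\}$. Let $\mathsf P_u$ be the law of $X=(X_1,\dots,X_T)$, and define

$$\zeta_s=\mathbb 1\{\tau_s\le T\}\,\frac{R_s-u_s}{u_s(1-u_s)}.$$

From here on, sums and norms over rounds run over $[T]$, and $p$ is zero at negative integers.

**Lemma 3.** *For every $k\in\mathbb R^T$ and every $x$,*

$$\sum_sk_s\frac{\partial\mathsf P_u(x)}{\partial u_s}=\mathbb E_u\big[(S_1+S_2+S_3)\mathbb 1\{X=x\}\big],$$

*where*

$$S_1=\sum_sk_s\bar F(\tau_s)\zeta_s,\qquad S_2=\sum_s(p*k)_{\tau_s}\zeta_s,\qquad S_3=\sum_{s\ne j}(k_s-k_j)\,u_j\,p(\tau_s-j)\,\zeta_s\zeta_j.$$

*Proof.* We compare generating functions in variables $y_1,\dots,y_T$. Set

$$\pi_{s,t}=p(t-s)(y_t-1),\qquad\pi_s=\sum_t\pi_{s,t},\qquad\nu_s=1+u_s\pi_s.$$

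Then $\mathbb E_u\prod_ty_t^{X_t}=\prod_s\nu_s$. Inserting $\zeta_s\mathbb 1\{\tau_s=t\}$ into this expectation replaces the factor $\nu_s$ by $\pi_{s,t}$.

Let $c_{sj}=\sum_tp(t-s)p(t-j)(y_t-1)$, which is symmetric in $s$ and $j$. After division by $\prod_s\nu_s$, the generating functions for $S_1$ and $S_2$ are

$$\sum_{s,t}\frac{k_s\bar F(t)\pi_{s,t}}{\nu_s}\qquad\text{and}\qquad\sum_{s,j}\frac{k_sc_{sj}}{\nu_j}.$$

The one for $S_3$ is

$$\sum_{s,j}\frac{(k_s-k_j)c_{sj}u_j\pi_j}{\nu_s\nu_j}=\sum_{s,j}k_sc_{sj}\frac{u_j\pi_j-u_s\pi_s}{\nu_s\nu_j}=\sum_{s,j}k_sc_{sj}\Big(\frac1{\nu_s}-\frac1{\nu_j}\Big).$$

Since $\sum_jc_{sj}=\sum_tF(t)\pi_{s,t}$, the three expressions add up to $\sum_sk_s\pi_s/\nu_s$. This is the derivative of $\prod_s\nu_s$ in the direction $k$, divided by $\prod_s\nu_s$. ∎

**Proof of Theorem 2.**

*Step 1: The rewards.* Draw independent standard Gaussians $\xi_s$ and independent uniform variables $\chi_s\in[0,1]$. With $g$ from Lemma 2, define

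$$J=\sigma\,g*\xi,\qquad\sigma^{-2}=512BL^2,\qquad\psi(x)=\tfrac12+\max\{-\tfrac18,\min\{x,\tfrac18\}\}.$$

Each $J_s$ has variance at most $1/(512L)$, so $\mathbb P(|J_s|\ge1/8)\le2e^{-4L}$. For an arm $i$ and a bonus $\theta\in[0,1/8]$, let

$$r_s(a)=\mathbb 1\big\{\chi_s\le\psi(J_s)+\theta\,\mathbb 1\{a=i,\ s>T/2\}\big\}.$$

This table is drawn before the game, so its average regret is a lower bound on the worst-case regret.

Let $T'=\lceil T/2\rceil$, and let $\mathcal N$ count the pulls of $i$ after round $T/2$. The expected regret against $i$ is $\theta\,\mathbb E_\theta(T'-\mathcal N)$. Choose $i$ such that $\mathbb E_0\mathcal N\le T'/K$, and put $m=3T'/(2K)$. Markov's inequality and (11) give

$$\mathbb P_0(\mathcal N\le m)\ge\tfrac13,\qquad T'-m\ge T'/4,\qquad Td^2e^{-4L}\le Bm.\tag{12}$$

We will show that

$$\Big|\frac{\partial}{\partial\theta}\mathbb P_\theta(\mathcal N\le m)\Big|\le CL\sqrt{Bm}.\tag{13}$$

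It suffices to prove this for each value of the learner's random seed. We therefore treat $A_s$ as a function of $X_1,\dots,X_{s-1}$.

Let $h_s=1$ if $s>T/2$, $A_s=i$, and at most $m$ such pulls have occurred through round $s$. Otherwise let $h_s=0$. Modify the game so that the reward of round $s$ is $R_s=\mathbb 1\{\chi_s\le u_s\}$, where $u_s=\psi(J_s)+\theta h_s$. The two games agree until the count exceeds $m$, so $\mathbb P_\theta(\mathcal N\le m)$ is unchanged. We work in the modified game, where $\|h\|_2^2\le m$ always holds.

*Step 2: Differentiating the likelihood.* Fixing $X=x$ fixes $h$. Given $\xi$, each realization of $(R,D)$ that produces $x$ has probability $\prod_sp(D_s)u_s^{R_s}(1-u_s)^{1-R_s}$. This is also its probability in the channel without feedback, with $u=\psi(J)+\theta h(x)$. In particular, $\mathbb P_\theta(X=x)=\mathbb E_\xi\mathsf P_u(x)$.

Define

$$S_0=\sigma^{-1}\sum_sh_s\xi_s,\qquad k_s=h_s-\mathbb 1\{|J_s|<1/8\}\,(g*h)_s.$$

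For fixed $x$, Gaussian integration by parts gives

$$\mathbb E_\xi[S_0\mathsf P_u(x)]=\mathbb E_\xi\sum_s(h_s-k_s)\frac{\partial\mathsf P_u(x)}{\partial u_s}.$$

Applying Lemma 3 to the remaining direction $k$, for each $\xi$ and $x$, yields

$$\frac\partial{\partial\theta}\mathbb P_\theta(X=x)=\mathbb E_\theta\big[(S_0+S_1+S_2+S_3)\mathbb 1\{X=x\}\big].$$

The event $\{\mathcal N\le m\}$ is determined by $X$. So (13) follows once we show that each of $S_0,\dots,S_3$ has second moment at most $CBL^2m$.

*Step 3: Bounds on $k$.* Both $u_s$ and $k_s$ are functions of $\xi$ and $X_1,\dots,X_{s-1}$. We have $|\zeta_s|\le4$, and $k_s=0$ for $s\le T/2$. Write

$$k=(h-g*h)+\mathbb 1\{|J|\ge1/8\}\,(g*h).$$

Lemma 2 and (12) give

$$\|k\|_2^2\le9m,\qquad\|k\|_\infty,\ \|p*k\|_\infty\le3d,\qquad\mathbb E\|p*k\|_2^2\le18Bm+16Td^2e^{-4L}\le CBm.\tag{14}$$

The learner may concentrate its pulls on unusual rounds, so we need an inequality that allows arbitrary dependence. For every real $y$, we have $y^2\le64L^2+8e^{|y|-4L}$. Thus, if $|v_t|\le3d$ and $\mathbb Ee^{|Y_t|}\le6$ for all $t$, then (12) implies

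$$\mathbb E\sum_tv_t^2Y_t^2\le64L^2\,\mathbb E\|v\|_2^2+432Bm.\tag{15}$$

*Step 4: The terms $S_0$, $S_1$, and $S_2$.* Because $g$ is causal, $\xi_s$ is independent of $h_1,\dots,h_s$ and $\xi_1,\dots,\xi_{s-1}$ jointly. Hence $\mathbb ES_0^2\le m/\sigma^2=512BL^2m$.

Let $\mathcal H_s$ be generated by $\xi$, all the delays, and $\chi_1,\dots,\chi_s$. In this filtration, the $\zeta_s$ are martingale differences, and $u_s$ and $k_s$ are predictable. If $k_s\ne0$, then $\tau_s>T/2\ge d$, so $\bar F(\tau_s)^2\le B$. Therefore $\mathbb ES_1^2\le16B\,\mathbb E\|k\|_2^2\le CBm$.

Next, write $S_2=\sum_t(p*k)_t\sum_{s:\tau_s=t}\zeta_s$. Condition on $\xi$ and the delays, and reveal each $\chi_s$ at time $\tau_s$. By induction, the variables revealed before time $t$ determine $X_1,\dots,X_{t-1}$. They therefore determine $(p*k)_t$ and every $u_s$ with $s\le t$. Given these variables, the $\zeta_s$ with $\tau_s=t$ are independent and centered. Using $N_t\le N_t^2$ together with (5), (14), and (15), we obtain

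$$\mathbb ES_2^2\le16\,\mathbb E\sum_t(p*k)_t^2N_t\le CBL^2m.$$

*Step 5: The term $S_3$.* Group each pair by its later index. This gives

$$S_3=\sum_j\zeta_j\big(k_jM_j-k_ju_jM_j'-\tilde M_j+u_j\tilde M_j'\big),$$

where

$$M_j=\sum_{s<j}u_s\,p(\tau_j-s)\,\zeta_s,\qquad M_j'=\sum_{s<j}p(\tau_s-j)\,\zeta_s,$$

and $\tilde M_j,\tilde M_j'$ are the same sums with an additional factor $k_s$ in each term. The coefficient of $\zeta_j$ is $\mathcal H_{j-1}$-measurable, so

$$\mathbb ES_3^2\le64\sum_j\mathbb E\big[k_j^2M_j^2+k_j^2M_j'^2+\tilde M_j^2+\tilde M_j'^2\big].\tag{16}$$

For the last two terms, we use the orthogonality of the $\zeta_s$ and the independence of $k_s$ from $D_j$ for $s<j$:

$$\sum_j\mathbb E\tilde M_j^2\le16\sum_s\mathbb Ek_s^2\sum_{j,t}p(t-j)p(t-s)^2\le16\|p\|_2^2\,\mathbb E\|k\|_2^2,$$

$$\sum_j\mathbb E\tilde M_j'^2\le16\,\mathbb E\sum_sk_s^2\sum_jp(\tau_s-j)^2\le16\|p\|_2^2\,\mathbb E\|k\|_2^2.$$

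In this step, $t$ ranges over all possible arrival times, including those after $T$.

Both $M_j$ and $M_j'$ satisfy (6) with $\beta=4\|p\|_2$. For $M_j$, this is immediate in the filtration $\mathcal H$. For $M_j'$, condition on $\xi$ and reveal $(\chi_s,D_s)$ at step $s$. The conditional variances then add up to at most

$$16\sum_{s,t}p(t-s)p(t-j)^2\le16\|p\|_2^2.$$

By (15), the first two terms of (16) contribute at most $C\|p\|_2^2L^2m$. Since $\|p\|_2^2\le2B$, we conclude that $\mathbb ES_3^2\le CBL^2m$. This proves (13).

*Step 6: Conclusion.* Choose $\theta=\min\{1/8,\ c/(L\sqrt{Bm})\}$ with $c$ small. By (12) and (13), $\mathbb P_\theta(\mathcal N\le m)\ge1/6$. The regret is therefore at least

$$\theta T'/24\ge c\min\{T,\sqrt{KT/B}/L\}.$$

The latency term follows from the standard block argument for delayed prediction (cf. [10]). In each complete block of $d_0+1$ rounds, give arm 1 a single fresh fair bit as its reward, and give all other arms the complement. Set the rewards of any remaining rounds to zero. No action in a block can depend on that block's bit. The better arm therefore beats the learner by at least $c(d_0+1)\sqrt{\lfloor T/(d_0+1)\rfloor}\ge c\sqrt{d_0T}$ in expectation. Averaging the two lower bounds completes the proof. ∎

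### C. Delays with monotone stages

**Proof of Theorem 3.** Let $p_i$ be the law of stage $i$, and let $F_i(k)=\sum_{j<k}p_i(j)$. Monotonicity makes $F_i$ subadditive. Hence

$$\prod_iF_i(k)\le Q^Q\prod_iF_i(\lceil k/Q\rceil)\le Q^QF(k),\qquad\|p_i-p_i(\cdot-k)\|_1=2F_i(k).\tag{17}$$

Let $\ell$ be the smallest integer with $\ell F(\ell)^2\ge1$. We first show that $\ell\le C_Q/B$. Suppose $k=\ell-1\ge1$. For $\pi/k\le|\omega|\le\pi$, Abel summation gives

$$|\hat p_i(\omega)|\le F_i(k)+\pi p_i(k)/|\omega|\le2F_i(k).$$

By (17), $|\hat p|^2\le(2Q)^{2Q}/k$ outside a set of measure $1/k$. Thus $B\le(2Q)^{2Q}/k$, which proves the claim.

Run Algorithm 1 with epoch length $\ell$, stepsize $\eta=(\ell T)^{-1/2}$, and the following duel. Draw a fair sign $\varsigma$. In round $s\in[\ell]$, draw $z_s$ with mean $\varsigma F(\ell)/F(2\ell+1-s)$. For $j=0,\dots,Q$, set $w_t=(-1)^j\binom Qj$ on the interval $(-2\ell j,\ 2\ell-2\ell j]$, and set $w_t=0$ elsewhere. With $X_t=0$ before the game, return

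$$Z=\frac{2\varsigma}{F(\ell)}\sum_tw_tX_t.$$

This estimate is available at the end of the next epoch. The distribution used in that next epoch is $\mathcal G$-measurable, because there are three copies. Hence only the current epoch's contribution to $\sum_tw_tX_t$ depends on $\varsigma$. Its round $s$ arrives by time $2\ell$ with probability $F(2\ell+1-s)$. It follows that $\mathbb E[Z\mid\mathcal G,a,b]=\Delta$. By symmetry, $\mathbb EW=0$.

Write $\sum_tw_tX_t=\sum_sr_s(A_s)\,\mathbb Ew_{s+D}+M$, where $s$ ranges over all rounds. Up to reflection and translation, $w$ is the $Q$-fold difference, at lag $2\ell$, of the indicator of an interval of length $2\ell$. Assigning one difference to each stage and using (17), we get

$$\sum_s|\mathbb Ew_{s+D}|\le2\ell\prod_i2F_i(2\ell)\le2\ell(4Q)^QF(\ell).$$

The remainder $M$ is a sum of martingale differences bounded by $2^{Q+1}$, whose conditional variances add up to at most $\|w\|_2^2\le2\ell4^Q$. It satisfies (6) with $\beta=2^{Q+1}\sqrt\ell$. Since $1/F(\ell)\le\sqrt\ell$,

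$$|Z|\le C_Q\ell\,(1+|M|/\beta).$$

Choose $H=C_Q\ell(1+5\log T)$ with this same constant. As before, we may assume $\ell\le T$ and $K\gamma\le1$. Then $H\le T$ and $\mathbb E(|Z|-H)_+\le6T^{-3}$.

Let $M^-$ be the part of $M$ that comes from earlier epochs. We have $\mathbb E[M^2\mid\mathcal G,a,b]\le(M^-)^2+\beta^2$ and $\mathbb E(M^-)^2\le\beta^2$. Therefore $\mathbb E[Z^2/\sqrt{q_a}]\le C_Q\sqrt K\,\ell^2$. Lemma 1 now bounds the regret by $C_Q(\sqrt{K\ell T}+K\ell\log^2T)$, and $\ell\le C_Q/B$ completes the proof. ∎

## IV. Conclusion

We determined how random delays and aggregation affect the leading term of the regret in nonstochastic bandits. For every delay law with mass at zero, they multiply $\sqrt{KT}$ by $B^{-1/2}$, up to a logarithmic factor independent of the horizon. For two arms, adding the latency to $1/B$ covers every law. For sums of monotone stages, the bounds match up to logarithms once $T\ge2d$. It remains open to remove the logarithmic gap, to treat many arms together with a latency much larger than $1/B$, and to determine the cost of not knowing the delay law.
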